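\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\bs}{\boldsymbol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\title{Pressure convection--diffusion preconditioning for the time-dependent
Oseen equations: viscosity-robust bounds and a time step threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We analyse the pressure convection--diffusion (PCD) preconditioner for a
semi-implicit Navier--Stokes time step in a bounded Lipschitz domain with
no-slip walls at rest. Let $w$ be the convecting velocity and
$\Lambda=\Delta t\,\|\nabla w\|_\infty$. We prove that the inverse of the
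pressure Schur complement differs from the PCD operator by
$O((1+\Lambda)^2)$ in the Cahouet--Chabard norm. With exact inner solves,
this gives GMRES bounds in that norm that depend on the parameters only
through $\Lambda$. They hold for classical PCD when $\Lambda$ is below a
threshold, and for a reweighted PCD for every $\Lambda$. For the spatially
continuous problem the threshold is $1$: classical PCD is robust below it,
and above it GMRES can stagnate for arbitrarily many steps. For the
marker-and-cell scheme the bounds need no restriction on the viscosity, the
Courant number or the mesh P\'eclet number. They also hold on quasi-uniform
meshes for conforming elements such as MINI and lowest order Taylor--Hood, and
for a hybridizable discontinuous Galerkin method before and after static
condensation, if the smaller of the Courant and mesh P\'eclet numbers is added
to $\Lambda$.
\end{abstract}

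\section{Introduction}

Each step of a semi-implicit scheme for the Navier--Stokes equations requires
the solution of the Oseen problem
\begin{equation}\label{eq:oseen}
\tau u-\nu\Delta u+(w\cdot\nabla)u+\nabla p=f,\quad \dv u=0\quad\text{in }\Omega,
\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
Here $\tau=1/\Delta t$, $\nu$ is the viscosity, and the wind $w$ is a velocity
from earlier steps, so it vanishes on $\partial\Omega$. For $w=0$ the
preconditioner of Cahouet and Chabard \cite{CC} is robust in $\nu$, $\tau$ and
the mesh size $h$ \cite{MW04,MW11,MSW}. Henr\'iquez, Lee and Rhebergen
\cite{HLR} carried this result over to a statically condensed hybridizable
discontinuous Galerkin (HDG) method, with semi-implicit Navier--Stokes solvers
as their motivation, and later treated higher order time stepping
\cite{HLR2}. These results do not include convection. Nor can convection be
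treated as a perturbation, since its size relative to the symmetric part is
$\|w\|_\infty(\Delta t/\nu)^{1/2}$.

The standard way to include convection is the pressure convection--diffusion
(PCD) preconditioner \cite{KLW,SEKW}, which reduces to the Cahouet--Chabard
preconditioner for $w=0$ \cite{BBKW}. It rests on the assumption that
convection--diffusion nearly commutes with the gradient. This is exact for a
constant wind and periodic boundary conditions. With walls and variable winds,
the bounds known to us are independent of $h$ but depend on $\nu$
\cite{LW,OV,Blechta}; see also \cite{ET} on boundary conditions. Augmented
Lagrangian preconditioners \cite{BO,FMW,LRS} are effective at high Reynolds
numbers, even for steady flow, but they move the difficulty into a nearly
singular velocity block.

We show that, for \eqref{eq:oseen}, PCD is governed by the number
$\Lambda=\Delta t\,\|\nabla w\|_\infty$. This number measures how much the
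fluid deforms in one step, rather than how far it travels. We prove three main
results.

The first is that the inverse of the pressure Schur complement equals the
convective part of PCD plus an operator of size $O((1+\Lambda)^2)$ in the
Cahouet--Chabard norm, although neither of the two is bounded uniformly in
$\nu$ (Theorems~\ref{thm:schur} and \ref{thm:comm}). This holds for the
spatially continuous problem, and for the central and upwind marker-and-cell
(MAC) schemes at all Courant and mesh P\'eclet numbers. It also holds on
quasi-uniform meshes for the HDG method of \cite{HLR} with upwind convection,
and for conforming elements with linear pressures and a suitable Fortin
operator. For these finite element methods, $\Lambda$ must also include the
smaller of the Courant and mesh P\'eclet numbers.

The second is a set of GMRES bounds, for exact inner solves, that depend on
$\nu$, $\tau$, $h$ and $w$ only through $\Lambda$ (Theorem~\ref{thm:main}).
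They apply to classical PCD for $\Lambda\le\Lambda_0$, where $\Lambda_0>0$ is
a uniform constant, and to a reweighted PCD for every $\Lambda$. They are
preserved by static condensation. To our knowledge, these are the first
viscosity-independent convergence bounds for PCD with walls and variable winds.

The third is that the restriction on classical PCD is necessary. For the
continuous problem every $\Lambda_0<1$ is admissible. For every $\Lambda_0>1$
there is a smooth wind with $\Lambda\le\Lambda_0$ for which GMRES can stagnate
for arbitrarily many steps as $\nu\to0$, both for the continuous problem and
for the MAC scheme (Theorem~\ref{thm:sharp}).

The main idea is that the vorticity of the minimal energy Stokes velocity with
a given divergence is confined to a layer of width $(\nu/\tau)^{1/2}$ at the
wall. The wind is small in this layer, and outside it convection acts as a
gradient up to lower order terms.

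Section~\ref{s:frame} develops the abstract framework and Section~\ref{s:disc}
describes the discretizations. The key estimate is proved in
Section~\ref{s:comm} and applied in Section~\ref{s:prec}.
Section~\ref{s:concl} concludes.

\section{General preconditioning framework}\label{s:frame}

Let $V$ and $Q$ be real Hilbert spaces with duals $V^*$ and $Q^*$. All
operators are linear and bounded, and $\|\cdot\|$ is the operator norm. Given
$D,N:V\to V^*$ and $B:V\to Q^*$, consider
\[
Fu+B^Tp=f,\qquad Bu=0,\qquad F:=D+N .
\]
We assume that there are constants $c_F,c_D,c_B>0$ such that, for all $v\in V$,
\begin{equation}\label{eq:basic}
\langle Fv,v\rangle\ge c_F\|v\|_V^2,\qquad \langle Nv,v\rangle\ge0,\qquad
\|D\|\le c_D,\qquad \|B\|\le c_B .
\end{equation}
None of our estimates involves $\|N\|$. Eliminating $u$ gives $Sp=BF^{-1}f$,
where $S:=BF^{-1}B^T$. With a right preconditioner $X:Q^*\to Q$, the GMRES
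residuals for this equation satisfy
\begin{equation}\label{eq:gmres}
\|r_n\|_{Q^*}=\min\{\|\mathsf p(SX)r_0\|_{Q^*}:\ \mathsf p\text{ a real polynomial},\
\deg\mathsf p\le n,\ \mathsf p(0)=1\}.
\end{equation}
Let $P:Q\to Q^*$ be the Riesz map, so that $\|g\|_{Q^*}^2=\langle g,P^{-1}g\rangle$.

\subsection{A commutator condition}

In the Mardal--Winther framework \cite{MW11}, $N=0$, $D$ is symmetric, and
$X=P^{-1}$ is robust if $B$ has a uniformly bounded right inverse. We require
in addition that convection map the range of this right inverse nearly into
gradients.

\begin{definition}[Commutator condition]
Operators $Y,Y':Q^*\to Q$ satisfy the commutator condition with constants
$c_R$ and $\varepsilon$ if there is $R:Q^*\to V$ such that
\begin{equation}\label{eq:comm}
BR=I,\qquad \|R\|\le c_R,\qquad \|NR-B^TY\|\le\varepsilon,\qquad
\|N^TR-B^TY'\|\le\varepsilon .
\end{equation}
\end{definition}

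\begin{theorem}\label{thm:schur}
Assume \eqref{eq:basic} and \eqref{eq:comm}. Put $\alpha=c_F/c_B^2$ and
$b=c_Dc_R+\varepsilon$. Then $S$ is invertible and, for all $g\in Q^*$,
\begin{align}
\langle g,S^{-1}g\rangle&\ge\alpha\|g\|_{Q^*}^2, &
\|S^{-1}-Y\|&\le b\,(c_R+b/c_F),\label{eq:schur}\\
\langle g,Yg\rangle&\ge-\varepsilon c_R\|g\|_{Q^*}^2, &
\|Y-(Y')^T\|&\le2\varepsilon c_R.\label{eq:Y}
\end{align}
\end{theorem}
\begin{proof}
For $q\in Q$ and $v=F^{-1}B^Tq$ we have $\langle Sq,q\rangle=\langle Fv,v\rangle$
and $q=R^TFv$. Hence $S$ is coercive and so invertible. Given $g$, let
$u=F^{-1}B^TS^{-1}g$. Then $Bu=g$ and
$\langle g,S^{-1}g\rangle=\langle Fu,u\rangle\ge\alpha\|g\|_{Q^*}^2$.

The operators $FR-B^TY$ and $F^TR-B^TY'$ have norm at most $b$. The element
$z=u-Rg$ satisfies $Bz=0$, so $\langle Fu,z\rangle=0$ and
\begin{equation}\label{eq:z}
c_F\|z\|_V^2\le\langle Fz,z\rangle=-\langle(FR-B^TY)g,z\rangle
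\le b\|g\|_{Q^*}\|z\|_V .
\end{equation}
For $g'\in Q^*$, using $g'=BRg'$ and $Bz=0$,
\[
\langle g',(S^{-1}-Y)g\rangle=\langle Fu-B^TYg,Rg'\rangle
=\langle(FR-B^TY)g,Rg'\rangle+\langle(F^TR-B^TY')g',z\rangle .
\]
Together with \eqref{eq:z}, this proves \eqref{eq:schur}. Finally,
$Y-R^TNR=R^T(B^TY-NR)$ has norm at most $\varepsilon c_R$, and so does
$Y'-R^TN^TR$. This gives \eqref{eq:Y}.
\end{proof}

\begin{remark}
The residual in \eqref{eq:gmres} measures the velocity error. If an approximate
pressure $p$ has residual $r$, the error in $F^{-1}(f-B^Tp)$ is
$F^{-1}B^TS^{-1}r$. By the proof above, its $V$-norm lies between
$c_B^{-1}\|r\|_{Q^*}$ and $(c_R+b/c_F)\|r\|_{Q^*}$.
\end{remark}

\subsection{Convergence of GMRES}

The next proof uses two standard tools, polynomial approximation on a contour
\cite{Nev} and the field of values bound of \cite{EES}.

\begin{theorem}\label{thm:gmres}
Let $\langle g,S^{-1}g\rangle\ge\alpha\|g\|_{Q^*}^2$ for all $g$, with $\alpha>0$.
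\begin{enumerate}
\item[(i)] If $\langle g,Xg\rangle\ge\alpha\|g\|_{Q^*}^2$ for all $g$ and
$\|X-S^{-1}\|\le c_S$, then $\|r_n\|_{Q^*}\le2^{-\lfloor n/m\rfloor}\|r_0\|_{Q^*}$,
where the integer $m$ depends only on $c_S/\alpha$.
\item[(ii)] If $\|S^{-1}-Y\|\le c_S$ and $X=\gamma P^{-1}+Y$ with
$\gamma\ge\max(c_S^2/\alpha,2\alpha)$, then
$\|r_n\|_{Q^*}\le(1-\alpha/(4\gamma))^{n/2}\|r_0\|_{Q^*}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $Z=S^{-1}$ and $T=SX$, and omit the subscript $Q^*$.

(i) Let $M=1+c_S/\alpha$. Since $\|S\|\le1/\alpha$ and $T=I+S(X-Z)$, we have
$\|T\|\le M$. For $t\ge0$ the operator $Z_t=(X+tZ)/(1+t)$ is coercive with
constant $\alpha$, and $\|Z-Z_t\|\le c_S$. Hence
\[
(T+t)^{-1}=(1+t)^{-1}\big(I+Z_t^{-1}(Z-Z_t)\big)
\]
has norm at most $M$. Complexify the spaces and set
\[
\Sigma=\{\lambda\in\mathbb C:\ |\lambda|\le M+1,\
\operatorname{dist}(\lambda,(-\infty,0])\ge1/(2M)\}.
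\]
By Neumann series, the spectrum of $T$ lies in the interior of $\Sigma$ and
$\|(T-\lambda)^{-1}\|\le2M$ on $\partial\Sigma$. The compact set $\Sigma$ omits
$0$ and has connected complement. Runge's theorem, applied to $1/\lambda$,
gives a polynomial $\mathsf p$, depending only on $M$, with $\mathsf p(0)=1$ and
$\max_\Sigma|\mathsf p|\le\pi/(2M|\partial\Sigma|)$. The Cauchy integral formula
gives $\|\mathsf p(T)\|\le1/2$. Since $T$ is real, this bound persists if the
coefficients of $\mathsf p$ are replaced by their real parts. Take
$m=\deg\mathsf p$ and use powers of $\mathsf p$ in \eqref{eq:gmres}.

(ii) Let $y=Tg-g$. Then $Zy=\gamma P^{-1}g-(Z-Y)g$. Pairing with $y$ gives
\[
\gamma(g,y)\ge\alpha\|y\|^2-c_S\|g\|\|y\|
\ge\frac\alpha2\|y\|^2-\frac{c_S^2}{2\alpha}\|g\|^2 .
\]
By the assumptions on $\gamma$ and $\|Tg\|^2\le2\|g\|^2+2\|y\|^2$,
\[
(Tg,g)\ge\frac12\|g\|^2+\frac{\alpha}{2\gamma}\|y\|^2
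\ge\frac14\|g\|^2+\frac{\alpha}{4\gamma}\|Tg\|^2
\ge\frac12\Big(\frac\alpha\gamma\Big)^{1/2}\|g\|\|Tg\| .
\]
Thus $\min_t\|g-tTg\|^2\le(1-\alpha/(4\gamma))\|g\|^2$. Apply this to $g=r_{n-1}$.
\end{proof}

\subsection{Static condensation}\label{ss:sc}

Suppose that pressures are pairs $(p,\bar p)$ of cell and face unknowns, taken
modulo the constant pair. Let $\bar Q^*\subset Q^*$ consist of the functionals
that act only on $\bar p$, and let $j$ be the inclusion. Then $j^T$ extracts the
face unknowns. Since $S$ is coercive, its cell block is invertible. Eliminating
the velocity and the cell pressure therefore gives a face operator $\bar S$,
which is the pressure Schur complement of the statically condensed system.

By construction, $\bar S\bar p=\bar g$ if and only if $S(p,\bar p)=j\bar g$ for
some $p$. Hence
\begin{equation}\label{eq:sc}
\bar S^{-1}=j^TS^{-1}j,\qquad
\|\bar g\|_{\bar Q^*}^2=\langle\bar g,j^TP^{-1}j\,\bar g\rangle .
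\end{equation}
The map $X\mapsto j^TXj$ preserves coercivity constants and does not increase
norms. So the hypotheses of Theorem~\ref{thm:gmres} pass to the condensed
problem with the same constants.

\section{The time-dependent Oseen equations and their discretizations}\label{s:disc}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz domain
and let $\nu,\tau>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2$
inner product and norm. Pressures are taken modulo constants, so $Q^*$ consists
of functionals that vanish on constants. A \emph{uniform} constant is
independent of $\nu$, $\tau$, $w$ and $h$. It may depend on $\Omega$, the mesh
regularity, the element and the penalty parameter. We write $x\lesssim y$ if
$x\le Cy$ with a uniform constant $C$, and we put $\nu_h=\nu+\tau h^2$.

In the first three settings below, $M_p$, $A_p$ and $N_p$ are a mass operator, a
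Neumann Laplacian and a convection operator on the pressure space, and
\begin{equation}\label{eq:PY}
P^{-1}=\nu M_p^{-1}+\tau A_p^{-1},\qquad Y=M_p^{-1}N_pA_p^{-1}.
\end{equation}
Thus $P^{-1}$ is the Cahouet--Chabard preconditioner, which defines the norms
of $Q^*$ and $Q$, and
\[
P^{-1}+Y=M_p^{-1}(\tau M_p+\nu A_p+N_p)A_p^{-1}
\]
is the classical PCD preconditioner.

\subsection{The continuous problem (C)}

Let $V=H_0^1(\Omega)^d$ with $\|v\|_V^2=\tau\|v\|_0^2+\nu\|\nabla v\|_0^2$, and let
$D=\tau-\nu\Delta$, $N=w\cdot\nabla$ and $B=-\dv$. The wind is Lipschitz,
divergence-free and zero on $\partial\Omega$. We put $\ell=\|\nabla w\|_\infty$,
using the spectral norm pointwise. With $M_p=I$ and $N_p=w\cdot\nabla$ we have
$Q^*=L_0^2(\Omega)$ and
\[
\|g\|_{Q^*}^2=\nu\|g\|_0^2+\tau\|g\|_{-1}^2,\qquad
\|g\|_{-1}:=\sup_{\chi\in H^1(\Omega)/\mathbb R}\frac{(g,\chi)}{\|\nabla\chi\|_0}.
\]

\subsection{The MAC scheme (M)}

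Let $\Omega$ be the interior of a union of closed cubes of a grid of width $h$
\cite{HW}. Label the cubes by $x\in\mathbb Z^d$. Pressures have one value per cube
in $\Omega$. The velocity $v_i(x)$ lives on the face between $x$ and $x+e_i$, and
is zero unless that face is interior to $\Omega$. Here $\|\cdot\|_0$ is the
lattice $\ell^2$ norm with weight $h^d$.

For $e\in\{\pm e_1,\dots,\pm e_d\}$ put $\partial_ef(x)=(f(x+e)-f(x))/h$, and
$\partial_i=\partial_{e_i}$. The outward components of $v$ are
$v_{e_i}(x)=v_i(x)$ and $v_{-e_i}(x)=-v_i(x-e_i)$. Let
\[
\dv v=h^{-1}\sum_ev_e,\qquad \curl_{ij}v=\partial_iv_j-\partial_jv_i,\qquad
|v|_1^2=\sum_{i,j}\|\partial_jv_i\|_0^2 .
\]
We set $B=-\dv$, $G=B^T$, $A_p=BG$, $M_p=I$ and
$\|v\|_V^2=\tau\|v\|_0^2+\nu|v|_1^2$. Thus $(Gq)_i=\partial_iq$ on interior faces.
The symmetric operator $D$ has quadratic form $\|v\|_V^2$, except that
differences at the wall may carry weights in $[1,2]$, as they do with the usual
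ghost values. Fourier transformation gives
\begin{equation}\label{eq:gaffney}
|v|_1^2=\|\dv v\|_0^2+\sum_{i<j}\|\curl_{ij}v\|_0^2 .
\end{equation}

The wind is a discrete velocity with $\dv w=0$, and
$\ell=\max_{i,j,x}|\partial_jw_i(x)|$. Fix $\vartheta\in[0,1]$ and define
\[
\mathcal N[w]f=\sum_ea(w_e)\,\partial_ef,\qquad a(s)=\tfrac12(s-\vartheta|s|).
\]
The choice $\vartheta=0$ is the central scheme and $\vartheta=1$ is the upwind
scheme. Set $N_p=\mathcal N[w]$ and, on interior faces,
$(Nv)_i=\mathcal N[w^{(i)}]v_i$ with $w^{(i)}(x)=\frac12(w(x)+w(x+e_i))$. Since $w$
and $w^{(i)}$ are divergence-free, the central part of these operators is
skew-symmetric. The part containing $\vartheta$ is symmetric and nonnegative.

\subsection{Conforming finite elements (F)}

Let $\Omega$ be polyhedral and let $\mathcal T_h$ be a shape-regular, quasi-uniform
simplicial mesh. Let $W_h$ be the space of continuous piecewise linear functions.
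On $W_h$, let $M_p$, $A_p$ and $N_p$ be the operators of the forms $(\phi,\chi)$,
$(\nabla\phi,\nabla\chi)$ and $(w\cdot\nabla\phi,\chi)$.

We take $Q=W_h/\mathbb R$ and a space $V\subset H_0^1(\Omega)^d$ of piecewise
polynomials of fixed degree. We assume that there is a linear Fortin operator
$\Pi:H_0^1(\Omega)^d\to V$ with
\begin{equation}\label{eq:fortin}
(\dv(v-\Pi v),\chi)=0\quad\forall\chi\in W_h,\qquad
\|v-\Pi v\|_0+h\|\nabla\Pi v\|_0\lesssim h\|\nabla v\|_0 .
\end{equation}
Such operators are known for the MINI element and, under mild mesh conditions,
for the lowest order Taylor--Hood element \cite{MSW,DST}. The norm of $V$, the
operators $D$ and $B$, and the number $\ell$ are as in (C). The wind is Lipschitz
and zero on $\partial\Omega$, but need not be divergence-free, and
\[
\langle Nu,v\rangle=\tfrac12((w\cdot\nabla)u,v)-\tfrac12((w\cdot\nabla)v,u).
\]

\subsection{The HDG method (H)}

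On the same meshes we use the method of \cite{RW}, whose Stokes part is the one
studied in \cite{HLR}. Let $k\ge1$. Velocities are pairs $\bs v=(v,\bar v)$ of
discontinuous polynomials of degree $k$ on cells and faces, with $\bar v=0$ on
$\partial\Omega$. Pressures are pairs $\bs q=(q,\bar q)$ of degrees $k-1$ and $k$.
Derivatives are taken cellwise, and $\langle\cdot,\cdot\rangle_\partial$ and
$\|\cdot\|_\partial$ are the $L^2$ inner product and norm summed over all cell
boundaries. The operators are
\begin{align*}
\langle D\bs u,\bs v\rangle&=\tau(u,v)+\nu(\nabla u,\nabla v)
+\nu\eta\langle h_K^{-1}(u-\bar u),v-\bar v\rangle_\partial\\
&\quad-\nu\langle\partial_nu,v-\bar v\rangle_\partial
-\nu\langle\partial_nv,u-\bar u\rangle_\partial,\\
\langle N\bs u,\bs v\rangle&=-(u,(w\cdot\nabla)v)
+\tfrac12\langle(w\cdot n)(u+\bar u)+|w\cdot n|(u-\bar u),v-\bar v\rangle_\partial,\\
\langle B\bs v,\bs q\rangle&=-(q,\dv v)+\langle\bar q,v\cdot n\rangle_\partial .
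\end{align*}
The wind lies in $H_0(\dv;\Omega)$ and is divergence-free and cellwise Lipschitz,
as is the HDG velocity of a previous step. We put
$\ell=\|\nabla w\|_\infty+h^{-1}\|\jump w\|_\infty$, where the jump on a boundary
face is the trace. Integration by parts shows that $N$ is skew-symmetric apart
from its term in $|w\cdot n|$. Define
\begin{gather*}
|\bs v|_1^2=\|\nabla v\|_0^2+\eta\|h_K^{-1/2}(v-\bar v)\|_\partial^2,\qquad
|\bs q|_0^2=\|q\|_0^2+\eta^{-1}\|h_K^{1/2}\bar q\|_\partial^2,\\
\|\bs v\|_V^2=\tau\|v\|_0^2+\nu|\bs v|_1^2+\||w\cdot n|^{1/2}(v-\bar v)\|_\partial^2,
\end{gather*}
and define $|\bs q|_1$ like $|\bs v|_1$. We fix $\eta$ large enough that $D$ is
uniformly coercive and bounded with respect to $\tau\|v\|_0^2+\nu|\bs v|_1^2$. We
also use the standard bounds (see \cite[Section 4.3]{HLR})
\begin{equation}\label{eq:bh}
|\langle B\bs v,\bs q\rangle|\lesssim\min\big(|\bs v|_1|\bs q|_0,\ \|v\|_0|\bs q|_1\big).
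\end{equation}

Let $P^s$ and $P^d$ be the operators of $|\bs q|_0^2$ and $|\bs q|_1^2$. For
$\chi\in H^1(\Omega)$ let $J\chi$ be the pair of its $L^2$ projections onto the
cell and face pressure spaces. Then
\begin{equation}\label{eq:J}
\langle B\bs v,J\chi\rangle=(v,\nabla\chi),\qquad|J\chi|_1\lesssim\|\nabla\chi\|_0 .
\end{equation}
In place of \eqref{eq:PY} we take
\begin{equation}\label{eq:PYH}
P^{-1}=\nu(P^s)^{-1}+\tau(P^d)^{-1},\qquad Y=JM_p^{-1}N_pA_p^{-1}J^T,
\end{equation}
with $J$ restricted to $W_h$ and $M_p,A_p,N_p$ as in (F). After condensation,
$j^TP^{-1}j$ is the face pressure preconditioner
$\nu S_{P^s}^{-1}+\tau S_{P^d}^{-1}$ of \cite{HLR}, where $S_{P^s}$ and $S_{P^d}$ are
the face Schur complements of $P^s$ and $P^d$. The map $j^TJ$ is the trace of a
function in $W_h$ on the faces.

\section{Uniform commutator estimate}\label{s:comm}

Define
\begin{equation}\label{eq:Lambda}
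\Lambda=\frac\ell\tau\quad\text{in (C) and (M)},\qquad
\Lambda=\frac\ell\tau+\frac{h\|w\|_\infty}{\nu_h}\quad\text{in (F) and (H)}.
\end{equation}
The last term is at most the smaller of the mesh P\'eclet number
$h\|w\|_\infty/\nu$ and the Courant number $\Delta t\|w\|_\infty/h$. This section
is devoted to the following result.

\begin{theorem}\label{thm:comm}
In each of the settings (C), (M), (F) and (H), \eqref{eq:basic} holds with uniform
constants. If $Y'$ is the operator $Y$ for the wind $-w$, then \eqref{eq:comm}
holds with $c_R\lesssim1+\Lambda^{1/2}$ and
$\varepsilon\lesssim\Lambda^{1/2}+\Lambda$.
\end{theorem}

The conditions on $F$, $N$ and $D$ in \eqref{eq:basic} follow from the
definitions. The bound on $B$ follows from \eqref{eq:bh} in (H). In the other
settings it holds because the divergence is bounded by the gradient and
$\langle Bv,A_p^{-1}Bv\rangle\le\|v\|_0^2$.

In every setting, $N^T$ is the operator $N$ for the wind $-w$, and our operator
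$R$ will not depend on $w$. It therefore suffices to construct $R$ and to bound
$NR-B^TY$.

\subsection{The continuous problem}

We use the following known fact \cite[Section 3.1]{MSW}. On a bounded Lipschitz
domain, the Bogovski\u{\i} operator is a right inverse of the divergence that is
bounded both from $L_0^2$ to $H_0^1$ and from $(L_0^2,\|\cdot\|_{-1})$ to $L^2$.

\begin{lemma}[Stokes lifting]\label{lem:lift}
For $g\in L_0^2(\Omega)$, let $u\in H_0^1(\Omega)^d$ minimize
$E^2=\tau\|u\|_0^2+\nu\|\nabla u\|_0^2$ subject to $-\dv u=g$. Then $u$ is linear in
$g$ and $E^2\lesssim\nu\|g\|_0^2+\tau\|g\|_{-1}^2$.

Moreover, let $u=z+\nabla\psi$ in $\Omega$, with $\dv z=0$ and
$\|z\|_0\le\|u\|_0$. Then every Lipschitz field $w$ that vanishes on
$\partial\Omega$ satisfies
\begin{equation}\label{eq:lift}
\|(w\cdot\nabla)u-\nabla(w\cdot u)\|_0+\|\nabla(w\cdot z)\|_0
\lesssim\|\nabla w\|_\infty\,\tau^{-1/2}E .
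\end{equation}
\end{lemma}
\begin{proof}
The bound on $E$ follows by comparison with the Bogovski\u{\i} solution. Let
$\rho=\operatorname{dist}(\cdot,\partial\Omega)$, let $\theta=(\rho-\delta)_+$ with
$\delta>0$, and let $\omega_{ij}=\partial_iu_j-\partial_ju_i$.

Test the optimality condition with the divergence-free fields
$\partial_j\chi\,e_i-\partial_i\chi\,e_j$, $\chi\in C_c^\infty(\Omega)$. This gives
$\tau\omega_{ij}-\nu\Delta\omega_{ij}=0$, so $\omega$ is smooth in $\Omega$.
Multiplying by $\theta^2\omega_{ij}$ and integrating,
\[
\tau\|\theta\omega\|_0^2+\nu\|\nabla(\theta\omega)\|_0^2
=\nu\||\nabla\theta|\,\omega\|_0^2\le\nu\|\omega\|_0^2\lesssim E^2 .
\]
The field $z$ lies in $H^1_{\rm loc}$, is divergence-free and has curl $\omega$.
The continuous version of \eqref{eq:gaffney}, applied to $\theta z$, gives
$\|\theta\nabla z\|_0\lesssim\|\theta\omega\|_0+\|z\|_0$. Letting $\delta\to0$,
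\[
\|\rho\,\omega\|_0+\|\rho\nabla z\|_0\lesssim\tau^{-1/2}E .
\]
Now \eqref{eq:lift} follows from $|w|\le\|\nabla w\|_\infty\rho$ and the identity
\[
(w\cdot\nabla)u_i-\partial_i(w\cdot u)=\sum_j(w_j\omega_{ji}-u_j\partial_iw_j).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm} for (C)]
Let $Rg=u$ be the Stokes lifting, so $c_R\lesssim1$. With $\phi=A_p^{-1}g$, the
field $\nabla\phi$ is the $L^2$ projection of $u$ onto gradients. Hence
$z=u-\nabla\phi$ is admissible in Lemma~\ref{lem:lift}, and
\[
NRg-B^TYg=(w\cdot\nabla)u-\nabla(w\cdot u)+\nabla(w\cdot z).
\]
Since $\|\cdot\|_{V^*}\le\tau^{-1/2}\|\cdot\|_0$, \eqref{eq:lift} gives
$\varepsilon\lesssim\Lambda$.
\end{proof}

\subsection{The MAC scheme}

Here the argument can be repeated on the lattice. This is why no Courant or
P\'eclet number appears.

\begin{proof}[Proof of Theorem~\ref{thm:comm} for (M)]
Let $u=Rg$ minimize $\|u\|_V$ subject to $Bu=g$.

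\emph{Step 1: the bound on $R$.} View $g$ as a piecewise constant function. The
cell averages $\bar\chi$ of $\chi\in H^1(\Omega)$ satisfy
$\|G\bar\chi\|_0\lesssim\|\nabla\chi\|_0$. With the inverse inequality this gives
$\|g\|_{-1}^2+h^2\|g\|_0^2\lesssim\langle g,A_p^{-1}g\rangle$. So the continuous
Stokes lifting $\hat u$ of $g$, with viscosity $\nu_h$, satisfies
$\tau\|\hat u\|_0^2+\nu_h\|\nabla\hat u\|_0^2\lesssim\|g\|_{Q^*}^2$. The face averages
$v$ of its normal components satisfy $Bv=g$. By the trace and Poincar\'e
inequalities, $\|v\|_0\lesssim\|\hat u\|_0+h\|\nabla\hat u\|_0$ and
$|v|_1\lesssim\|\nabla\hat u\|_0$. Hence $c_R\lesssim1$.

\emph{Step 2: the vorticity.} Let $\rho(x)$ be $h$ times the maximum-norm lattice
distance from $x$ to the cubes outside $\Omega$, and let $\theta=(\rho-3h)_+$. Then
$|\partial_e\theta|\le1$ and $|w_e|\lesssim\ell(\theta+h)$. Put
\[
\|v\|_\star=\|v\|_0+\sum_{i<j}\|\theta\curl_{ij}v\|_0 .
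\]
Where $\theta\ne0$, the curl involves only interior faces, so it annihilates the
range of $G$. The optimality condition for $u$ then shows that
$\omega=\curl_{ij}u$ satisfies $\tau\omega-\nu\Delta_h\omega=0$ there, with
$\Delta_h$ the lattice Laplacian. Multiply by $\theta^2\omega$, sum by parts, and use
\[
\partial_l\omega\,\partial_l(\theta^2\omega)
=(\partial_l(\theta\omega))^2-\omega(x)\,\omega(x+e_l)\,(\partial_l\theta)^2 .
\]
This gives $\tau\|\theta\omega\|_0^2\le d\nu\|\omega\|_0^2$. Let $\phi=A_p^{-1}g$ and
$z=u-G\phi$. Then $\dv z=0$, $\|z\|_0\le\|u\|_0$ and $\theta\curl z=\theta\curl u$.
Therefore
\begin{equation}\label{eq:star}
\|z\|_\star\le\|u\|_\star\lesssim\tau^{-1/2}\|g\|_{Q^*}.
\end{equation}

\emph{Step 3: the commutator.} Define $\iota v=\sum_ea(w_e)v_e$. Since $w_e=0$ on
faces that are not interior, $N_p=\iota G$. Since $a$ is Lipschitz, on interior
faces we have
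\[
(G\iota v)_i=\sum_ea(w_e)\,\partial_iv_e+\xi_i,\qquad
(Nv)_i=\sum_ea(w_e)\,\partial_ev_i+\xi_i',\qquad
\|\xi\|_0+\|\xi'\|_0\lesssim\ell\|v\|_0 .
\]
The difference $\partial_iv_e-\partial_ev_i$ at $x$ equals $\curl_{ij}v(x)$ if
$e=e_j$, and $-\curl_{ij}v(x-e_j)$ if $e=-e_j$. Using
$|w_e|\lesssim\ell(\theta+h)$ and $h|v|_1\lesssim\|v\|_0$, we obtain
\[
\|Nv-G\iota v\|_0\lesssim\ell\|v\|_\star,\qquad
\|G\iota v\|_0\lesssim\ell\Big(\|v\|_0+\sum_{i,j}\|\theta\partial_jv_i\|_0\Big).
\]
Applying \eqref{eq:gaffney} to $\theta z$ and using $\dv z=0$, the second bound
gives $\|G\iota z\|_0\lesssim\ell\|z\|_\star$. Finally,
\[
NRg-B^TYg=Nu-G\iota G\phi=(Nu-G\iota u)+G\iota z ,
\]
and \eqref{eq:star} yields $\varepsilon\lesssim\Lambda$.
\end{proof}

\subsection{Finite element methods}

Let $\mathcal I$ be the $L^2$ projection onto $W_h$. On quasi-uniform meshes it is
stable in the $H^1$ seminorm, and $\|f-\mathcal If\|_0\lesssim h\|\nabla f\|_0$. For a
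piecewise polynomial $v$, let
$\|v\|_{dg}^2=\|\nabla v\|_0^2+\sum_\sigma h^{-1}\|\jump v\|_{L^2(\sigma)}^2$, where
the sum runs over all faces. The inverse inequality gives
\begin{equation}\label{eq:inv}
\tau^{1/2}\|v\|_0+\nu_h^{1/2}\|v\|_{dg}\lesssim\|v\|_V
\end{equation}
in (F), and the same bound with $\|\bs v\|_V$ in (H).

\begin{lemma}\label{lem:fe}
In (F) or (H), let $u$ be a Stokes lifting with viscosity $\nu_h$, let
$u_h\in L^2(\Omega)^d$, and suppose that
\begin{equation}\label{eq:E}
\tau\|u\|_0^2+\nu_h\|\nabla u\|_0^2+\nu_hh^{-2}\|u-u_h\|_0^2\le E^2 .
\end{equation}
Let $\nabla\phi_h$ be the $L^2$ projection of $u_h$ onto $\nabla W_h$, and let
$\pi_h=\mathcal I(w\cdot\nabla\phi_h)$. Then, for all piecewise polynomial fields $v$
of fixed degree,
\[
|((w\cdot\nabla)u-\nabla\pi_h,v)|
\lesssim\Lambda E\,\big(\tau^{1/2}\|v\|_0+\nu_h^{1/2}\|v\|_{dg}\big).
\]
\end{lemma}
\begin{proof}
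We repeatedly use $h\tau^{1/2}\le\nu_h^{1/2}$, $\ell\le\Lambda\tau$ and
$h\|w\|_\infty\le\Lambda\nu_h$. Let $\tilde w\in W_h^d$ be the nodal average of $w$,
set to zero on $\partial\Omega$. Then $\|\tilde w\|_\infty\le\|w\|_\infty$ and
$\|w-\tilde w\|_\infty+h\|\nabla\tilde w\|_\infty\lesssim h\ell$.

Extend $u$ by zero and let $u=z+\nabla\psi$ be its Helmholtz decomposition in
$\mathbb R^d$. Then $\|z\|_0\le\|u\|_0$ and $\|\nabla^2\psi\|_0\le\|\nabla u\|_0$. By
Lemma~\ref{lem:lift} for $\tilde w$,
\begin{equation}\label{eq:fe1}
\|(w\cdot\nabla)u-\nabla(\tilde w\cdot u)\|_0+\|\nabla(\tilde w\cdot z)\|_0
\lesssim\Lambda\tau^{1/2}E .
\end{equation}
Let $\nabla\zeta_h$ be the projection of $z$ onto $\nabla W_h$, and put
$\psi_h=\phi_h-\zeta_h$. Then $\nabla\psi_h$ is the projection of
$\nabla\psi+u_h-u$, so $\|\nabla(\psi-\psi_h)\|_0\lesssim h\nu_h^{-1/2}E$. Write
$\tilde w\cdot u-\pi_h=\pi_0+\pi_1$, where
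\begin{align*}
\pi_0&=(I-\mathcal I)(\tilde w\cdot u)+\mathcal I\big((\tilde w-w)\cdot\nabla\phi_h\big)
+\mathcal I\big(\tilde w\cdot\nabla(\psi-\psi_h)\big),\\
\pi_1&=\mathcal I(\tilde w\cdot z)-\mathcal I(\tilde w\cdot\nabla\zeta_h).
\end{align*}
Since $\|\nabla\phi_h\|_0\le\|u_h\|_0\lesssim\tau^{-1/2}E$, the approximation and
inverse inequalities give
\[
\|\pi_0\|_0+h\|\nabla\pi_0\|_0
\lesssim h\big(\ell\tau^{-1/2}+\|w\|_\infty\nu_h^{-1/2}\big)E
\lesssim\Lambda\nu_h^{1/2}E .
\]
Cellwise integration by parts and the trace inequality then give
$|(\nabla\pi_0,v)|\lesssim\Lambda\nu_h^{1/2}E\|v\|_{dg}$.

Since $\dv z=0$, we have $(\nabla\zeta_h,\nabla\chi)=0$ for all
$\chi\in W_h\cap H_0^1(\Omega)$. The function $f=\tilde w\cdot\nabla\zeta_h$ is
piecewise linear. Comparing $\mathcal If$ with the nodal average of $f$, and then using
$|\tilde w|\lesssim\ell\operatorname{dist}(\cdot,\partial\Omega)$ and
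Lemma~\ref{lem:harm} of the appendix,
\[
\|\nabla\mathcal If\|_0^2\lesssim\|\nabla f\|_0^2
+\sum_{\sigma\text{ interior}}h^{-1}\|\jump f\|_{L^2(\sigma)}^2
\lesssim\ell^2\|\nabla\zeta_h\|_0^2\le\ell^2\tau^{-1}E^2 .
\]
With \eqref{eq:fe1} this gives $\|\nabla\pi_1\|_0\lesssim\Lambda\tau^{1/2}E$. The
claim follows from \eqref{eq:fe1} and the bounds on $\pi_0$ and $\pi_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm} for (F)]
Let $\hat g=M_p^{-1}g\in W_h$. The stability of $\mathcal I$ and the inverse inequality
give $\|\hat g\|_{-1}^2+h^2\|\hat g\|_0^2\lesssim\langle g,A_p^{-1}g\rangle$. Let $u$ be
the Stokes lifting of $\hat g$ with viscosity $\nu_h$, and let $Rg=u_h=\Pi u$. By
\eqref{eq:fortin}, $BR=I$, $c_R\lesssim1$, and \eqref{eq:E} holds with
$E\lesssim\|g\|_{Q^*}$.

Since $\langle g,\chi\rangle=(u_h,\nabla\chi)$ for $\chi\in W_h$, we have
$A_p^{-1}g=\phi_h$ and $\langle B^TYg,v\rangle=(\nabla\pi_h,v)$. Integration by parts
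and \eqref{eq:inv} give
\begin{align*}
|\langle Nu_h,v\rangle-((w\cdot\nabla)u,v)|
&\lesssim\|w\|_\infty\|u-u_h\|_0\|\nabla v\|_0+\ell(\|u\|_0+\|u_h\|_0)\|v\|_0\\
&\lesssim\Lambda E\|v\|_V .
\end{align*}
Lemma~\ref{lem:fe} now yields $\varepsilon\lesssim\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm} for (H)]
\emph{Step 1: the lifting.} Write
$\langle g,\bs q\rangle=(g_0,q)+\langle\bar g,\bar q\rangle_\partial$, with $g_0$ and
$\bar g$ in the cell and face pressure spaces. Since
$h|\bs q|_1\lesssim|\bs q|_0$, duality gives
\[
\nu_h\big(\|g_0\|_0^2+h^{-1}\|\bar g\|_\partial^2\big)\lesssim\|g\|_{Q^*}^2 .
\]
On each cell, let $v_0$ be the field of degree $k$ with $v_0\cdot n=\bar g$ and
vanishing interior Brezzi--Douglas--Marini (BDM) moments. By scaling,
$\|v_0\|_0\lesssim h^{1/2}\|\bar g\|_\partial$. Put $\hat g=g_0+\dv v_0$. By
\eqref{eq:J},
\[
(\hat g,\chi)=\langle g,J\chi\rangle-(v_0,\nabla\chi)\qquad\forall\chi\in H^1(\Omega).
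\]
Thus $\hat g$ has mean zero and
$\nu_h\|\hat g\|_0^2+\tau\|\hat g\|_{-1}^2\lesssim\|g\|_{Q^*}^2$.

Let $u$ be the Stokes lifting of $\hat g$ with viscosity $\nu_h$, and let $u_h$ be
the sum of $v_0$ and the BDM interpolant of $u$. Set $Rg=(u_h,\bar u_h)$, where
$\bar u_h$ is the average of $u_h$ on interior faces and zero on $\partial\Omega$.
Then $BRg=g$. Put $(e,\bar e)=(u_h-u,\bar u_h-u)$. Interpolation, inverse and trace
estimates show that, for some $E\lesssim\|g\|_{Q^*}$, \eqref{eq:E} holds and
\begin{equation}\label{eq:e}
\|e\|_0+h\|\nabla e\|_0+h^{1/2}\big(\|e\|_\partial+\|\bar e\|_\partial\big)
\lesssim h\nu_h^{-1/2}E .
\end{equation}
Since $u_h-\bar u_h=e-\bar e$, it follows that $c_R\lesssim1+\Lambda^{1/2}$.

\emph{Step 2: the commutator.} The form of $N$, evaluated at the pair consisting
of $u$ and its trace, equals $((w\cdot\nabla)u,v)$. This follows by integration by
parts, because $\dv w=0$ and the normal component of $w$ is continuous. By
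\eqref{eq:e} and \eqref{eq:inv},
\begin{align*}
|\langle NRg,\bs v\rangle-((w\cdot\nabla)u,v)|
&\le\|w\|_\infty\|e\|_0\|\nabla v\|_0
+\|w\|_\infty^{1/2}\big(\|e\|_\partial+\|\bar e\|_\partial\big)\|\bs v\|_V\\
&\lesssim(\Lambda+\Lambda^{1/2})E\|\bs v\|_V .
\end{align*}
By \eqref{eq:J}, $\langle g,J\chi\rangle=(u_h,\nabla\chi)$ for $\chi\in W_h$. Hence
$A_p^{-1}J^Tg=\phi_h$, $Yg=J\pi_h$ and $\langle B^TYg,\bs v\rangle=(\nabla\pi_h,v)$.
Lemma~\ref{lem:fe} completes the proof.
\end{proof}

\section{Preconditioning}\label{s:prec}

\subsection{Parameter-robust preconditioners}

Consider the preconditioners
\[
X_\gamma=\gamma P^{-1}+Y,\qquad X_{\rm skew}=P^{-1}+\tfrac12(Y-Y^T).
\]
The operator $X_1$ is classical PCD, or its HDG analogue. Applying $X_\gamma$ costs
the same as applying $X_1$. The operator $X_{\rm skew}$ needs a further Poisson and
mass solve, but it has no parameter to choose.

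\begin{theorem}\label{thm:main}
Consider (C), (M), (F), (H), or the statically condensed form of (H), in which
$S^{-1}$, $P^{-1}$ and $Y$ are replaced by their face blocks. Let $\Lambda$ be given
by \eqref{eq:Lambda} and let $r_n$ be the residuals in \eqref{eq:gmres}. There are
uniform constants $C,c,\Lambda_0>0$ such that
\[
\|S^{-1}-Y\|\le C(1+\Lambda)^2
\]
and the following statements hold.
\begin{enumerate}
\item[(i)] If $X=X_1$ and $\Lambda\le\Lambda_0$, then
$\|r_n\|_{Q^*}\le2^{-\lfloor n/m\rfloor}\|r_0\|_{Q^*}$ with a uniform integer $m$. In
(C), any $\Lambda_0<1$ may be chosen, and $m$ then depends only on $\Omega$ and
$\Lambda_0$.
\item[(ii)] For any $\Lambda$, if $X=X_\gamma$ with $\gamma\ge C(1+\Lambda)^4$, then
$\|r_n\|_{Q^*}\le(1-c/\gamma)^{n/2}\|r_0\|_{Q^*}$.
\item[(iii)] If $X=X_{\rm skew}$, with $\vartheta=0$ in (M), then the bound in (i)
holds for $\Lambda\le\Lambda_1$, where $\Lambda_1$ is arbitrary and $m$ also depends
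on $\Lambda_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Section~\ref{ss:sc} it suffices to check the hypotheses of
Theorem~\ref{thm:gmres} before condensation. Theorems~\ref{thm:schur} and
\ref{thm:comm} show that $S^{-1}$ is uniformly coercive and that
$\|S^{-1}-Y\|\lesssim(1+\Lambda)^2$. Theorem~\ref{thm:gmres}(ii) gives (ii).

In the cases covered by (iii), $Y$ is linear in $w$, so $Y'=-Y$. By \eqref{eq:Y},
$\|X_{\rm skew}-Y\|\le1+\varepsilon c_R$. Moreover,
$\langle g,X_{\rm skew}g\rangle=\|g\|_{Q^*}^2$. So Theorem~\ref{thm:gmres}(i) applies,
with the smaller of the two coercivity constants.

For (i), we have $\|X_1-Y\|=1$ and, by \eqref{eq:Y},
$\langle g,X_1g\rangle\ge(1-\varepsilon c_R)\|g\|_{Q^*}^2$. Choose $\Lambda_0$ so that
$\varepsilon c_R\le1/2$, and apply Theorem~\ref{thm:gmres}(i).

It remains to improve the coercivity of $X_1$ in (C). The function
$\phi=A_p^{-1}g$ lies in $H^1(\Omega)\cap H^2_{\rm loc}(\Omega)$ and satisfies
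\[
\dv\big(\nabla\phi\otimes\nabla\phi-\tfrac12|\nabla\phi|^2I\big)=-g\nabla\phi .
\]
Test this with $\theta_\delta w$, where $\theta_\delta=\min(1,(\rho/\delta-1)_+)$ and
$\rho$ is the distance to $\partial\Omega$. Since $|w||\nabla\theta_\delta|$ is
bounded by $2\ell$ and supported where $\rho\le2\delta$, we may let $\delta\to0$.
Using $\dv w=0$, we obtain
\[
\langle g,Yg\rangle=(g,w\cdot\nabla\phi)=((\nabla w)\nabla\phi,\nabla\phi)
\ge-\ell\|g\|_{-1}^2 .
\]
Hence $\langle g,X_1g\rangle\ge(1-\Lambda)\|g\|_{Q^*}^2$.
\end{proof}

\begin{remark}
The term $Y$ is essential. In (C), fix $\tau$ and $w\ne0$. Choose
$\varphi\in C_c^\infty(\Omega)$ and a unit vector $k_0$ with
$\int\varphi^2w\cdot k_0\ne0$, and let $k=(\tau/\nu)^{1/2}k_0$. The functions
$g=-\Delta(\varphi\cos k\cdot x)$ and $g'=-\Delta(\varphi\sin k\cdot x)$ have
$Q^*$-norm $O(|k|)$, while $|\langle g',Yg\rangle|$ grows like $|k|^3$. So $\|Y\|$ and
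$\|S^{-1}\|$ grow at least like $\nu^{-1/2}$, although their difference stays bounded.
\end{remark}

\subsection{The threshold for classical PCD}

The counterexample uses wave packets at a hyperbolic stagnation point, a device
from the stability theory of ideal fluids \cite{FV,LH}.

\begin{theorem}\label{thm:sharp}
Fix $\Omega$, $\tau>0$ and $\Lambda_0>1$. There is a divergence-free wind
$w\in C_c^\infty(\Omega)^d$ with $\|\nabla w\|_\infty\le\Lambda_0\tau$ such that, in
(C) with $X=X_1$,
\[
\sup_{\nu>0}\ \sup_{r_0\ne0}\ \frac{\|r_m\|_{Q^*}}{\|r_0\|_{Q^*}}=1
\qquad\text{for every }m\ge1 .
\]
The same holds in (M), with the face averages of $w$ as the wind, if the supremum
is also taken over the refinements of the grid.
\end{theorem}
\begin{proof}
We write the proof for $d=3$; for $d=2$, omit $x_3$. Assume that $0\in\Omega$ and
choose $\tau<\mu<\Lambda_0\tau$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$
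on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put
\[
w=(\partial_2\Psi,-\partial_1\Psi,0),\qquad\Psi=\mu x_1x_2\,\kappa(\delta\log|x|).
\]
Then $\|\nabla w\|_\infty\le\mu(1+O(\delta))$, so $w$ is admissible for small
$\delta>0$. Near the origin, $w\cdot\nabla=N_0:=\mu(x_1\partial_1-x_2\partial_2)$.

\emph{Step 1: a model operator.} On $L^2(\mathbb R^3)$, $N_0$ generates the unitary
group $U(t)f=f(e^{\mu t}x_1,e^{-\mu t}x_2,x_3)$. With $\beta=\mu-\tau>0$, define
\[
T_0=(N_0-\beta)(N_0+\tau)^{-1},\qquad
f_*=x_1^{-\beta/\mu}\,\mathbf 1_{\{x_1>1,\ 0<x_1x_2<1,\ 0<x_3<1\}} .
\]
Direct computation gives $(U(t)f_*,f_*)=e^{-\beta|t|}\|f_*\|_0^2$. So the spectral
measure of $f_*$ is a Poisson kernel, and for $j\ge1$,
\[
(T_0^jf_*,f_*)=\|f_*\|_0^2\int_{\mathbb R}\Big(\frac{is-\beta}{is+\tau}\Big)^j
\frac{\beta\,ds}{\pi(\beta^2+s^2)}=0 .
\]
Indeed, $(\lambda-\beta)/(\lambda+\tau)$ is bounded and analytic in the right half
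plane and vanishes at $\beta$. The vectors $T_0^jf_*$ are linearly independent,
since the spectral measure has infinite support. Thus GMRES for $T_0$, started at
$f_*$, makes no progress.

For any operator $T$ and initial residual $f$, the ratio $\|r_m\|/\|r_0\|$ is a
function of the Gram matrix of $f,Tf,\dots,T^mf$. This function is continuous at
nonsingular matrices and invariant under scaling. It therefore suffices to
approximate the Gram matrix of $f_*,\dots,T_0^mf_*$, up to a factor.

\emph{Step 2: smooth data.} The space $\mathcal D=\partial_2C_c^\infty(\mathbb R^3)$ is
dense in $L^2$ and invariant under $U(t)$. The space $(N_0+\tau)^m\mathcal D$ is dense
as well. Indeed, if $\psi$ is orthogonal to it and $f\in\mathcal D$, then
$y(t)=(U(t)f,\psi)$ is bounded on $\mathbb R$ and solves $(d/dt+\tau)^my=0$. Hence
$y=0$ and $\psi=0$.

Choose $\varphi\in C_c^\infty(\mathbb R^3)$ such that
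$f_0=(N_0+\tau)^m\partial_2\varphi$ is as close to $f_*$ as desired, and put
\[
\phi_j=(N_0+\tau+\mu)^{m-j}(N_0+\tau)^j\varphi,\qquad0\le j\le m .
\]
We have $\partial_1N_0=(N_0+\mu)\partial_1$, $\partial_2N_0=(N_0-\mu)\partial_2$ and
$\partial_3N_0=N_0\partial_3$. Therefore $\partial_2\phi_j=T_0^jf_0$. For $j<m$, the
identity $(N_0+\tau)\phi_j=(N_0+\tau+\mu)\phi_{j+1}$ gives
\begin{equation}\label{eq:packet}
\nabla(N_0+\tau)\phi_j-(N_0+\tau)\nabla\phi_{j+1}
=\mu\,(2\partial_1\phi_{j+1},\,0,\,\partial_3\phi_{j+1}).
\end{equation}

\emph{Step 3: concentration.} Let $\phi_j^n(x)=c_n\phi_j(nx_1,n^2x_2,nx_3)$, with
$c_n$ chosen so that $\|\partial_2\phi_j^n\|_0=\|\partial_2\phi_j\|_0$. This scaling
commutes with $N_0$. So \eqref{eq:packet} holds for $\phi_j^n$, and its right-hand
side is $O(1/n)$ in $L^2$. For large $n$, the supports lie where
$w\cdot\nabla=N_0$.

Let $g_j=-\Delta\phi_j^n=B\nabla\phi_j^n$ and $T=SX_1$. Then
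$X_1g_j=(\tau+N_0-\nu\Delta)\phi_j^n$ and
\[
Tg_j-g_{j+1}=BF^{-1}\big(\nabla X_1g_j-F\nabla\phi_{j+1}^n\big).
\]
Let $n\to\infty$ and let $\nu=\nu_n\to0$ sufficiently fast. By \eqref{eq:packet} the
expression in parentheses tends to zero in $L^2$, so
$\|Tg_j-g_{j+1}\|_{Q^*}\to0$ by \eqref{eq:basic}. The operators
$T=I+S(X_1-S^{-1})$ are bounded uniformly in $\nu$ by Theorem~\ref{thm:main}. Hence
$\|T^jg_0-g_j\|_{Q^*}\to0$. Moreover,
\[
(g_i,g_j)_{Q^*}=\tau(\nabla\phi_i^n,\nabla\phi_j^n)+\nu_n(\Delta\phi_i^n,\Delta\phi_j^n)
\to\tau\,(T_0^if_0,T_0^jf_0).
\]
By Step 1, this proves the claim in (C).

In (M), sample $\phi_j^n$ at the cell centres, put $g_j=A_p\phi_j^n$, and replace
$\nabla$ by $G$. For fixed $n$ and $\nu$, the truncation errors tend to zero in
$\|\cdot\|_0$ as $h\to0$. They are $O(h)$ pointwise, except that the upwind term
contributes $O(1)$ within distance $O(h)$ of the planes $x_1=0$ and $x_2=0$. Taking
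$h=h_n$ small enough, the same argument applies.
\end{proof}

\section{Conclusions}\label{s:concl}

The pressure norm that gives robust preconditioners for the time-dependent Stokes
equations also controls the time-dependent Oseen equations, once the convective
part of PCD is subtracted from the inverse Schur complement. This yields GMRES
bounds that depend on the parameters only through $\Lambda$, and it extends the
face preconditioner of \cite{HLR} to semi-implicit Navier--Stokes steps. For the
continuous problem, classical PCD has its worst-case threshold at
$\Delta t\,\|\nabla w\|_\infty=1$, and reweighting its Stokes part removes this
threshold.

The results have limits. They assume walls at rest and exact inner solves, so they
do not cover moving lids, inflow or outflow. The finite element bounds depend on
the smaller of the Courant and mesh P\'eclet numbers. We have not determined the
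exact threshold for the discrete schemes, nor the behaviour at $\Lambda=1$.
Finally, in flows with thin boundary layers $\|\nabla w\|_\infty$ grows as $\nu$
decreases, and the time step must then shrink to keep $\Lambda$ bounded.

\appendix
\section{An interior estimate}

The following estimate is of the type introduced by Nitsche and Schatz \cite{NS}. It
allows us to avoid assuming that $\Omega$ is convex.

\begin{lemma}\label{lem:harm}
Let $\zeta_h\in W_h$ satisfy $(\nabla\zeta_h,\nabla\chi)=0$ for all
$\chi\in W_h\cap H_0^1(\Omega)$, and let
$\rho=\operatorname{dist}(\cdot,\partial\Omega)$. Then
\[
\sum_{\sigma\text{ interior}}h^{-1}\|\rho\,\jump{\nabla\zeta_h}\|_{L^2(\sigma)}^2
\lesssim\|\nabla\zeta_h\|_0^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal B$ be a ball with centre $x$ and radius $s=\rho(x)/10\ge2h$. Normalize
$\zeta_h$ to have mean zero on $4\mathcal B$, and put
$H=s^{-1}\|\nabla\zeta_h\|_{L^2(4\mathcal B)}$. Let $\theta\in C_c^\infty(3\mathcal B)$
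equal $1$ on $2\mathcal B$, with $|\nabla^i\theta|\lesssim s^{-i}$ for $i\le2$. Let $I_h$
be nodal interpolation and let $\xi_h=I_h(\theta\zeta_h)$. For $\chi\in W_h$ and each
cell $K$,
\begin{equation}\label{eq:super}
\|\nabla(\theta\chi-I_h(\theta\chi))\|_{L^2(K)}
\lesssim h\big(s^{-2}\|\chi\|_{L^2(K)}+s^{-1}\|\nabla\chi\|_{L^2(K)}\big).
\end{equation}
Integration by parts and the hypothesis on $\zeta_h$ give
\begin{align*}
(\nabla\xi_h,\nabla\chi)&=(\nabla(\xi_h-\theta\zeta_h),\nabla\chi)
+(\nabla\zeta_h,\nabla(\theta\chi-I_h(\theta\chi)))\\
&\quad-(2\nabla\theta\cdot\nabla\zeta_h+\zeta_h\Delta\theta,\chi).
\end{align*}
By \eqref{eq:super} and the inverse and Poincar\'e inequalities, each term is
bounded by a multiple of $H\|\chi\|_{L^2(4\mathcal B)}$. Hence there is
$f\in L^2(4\mathcal B)$ with $\|f\|_{L^2(4\mathcal B)}\lesssim H$ and
$(\nabla\xi_h,\nabla\chi)=\int_{4\mathcal B}f\chi$ for all $\chi\in W_h$. Taking $\chi=1$
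shows that $f$ has mean zero.

Let $\xi$ solve the homogeneous Neumann problem $-\Delta\xi=f$ on the ball
$4\mathcal B$, so that $\|\nabla^2\xi\|_{L^2(4\mathcal B)}\lesssim H$. Since $\xi_h$ is
supported in $4\mathcal B$, it is the Ritz projection of $\xi$ onto
$W_h|_{4\mathcal B}$. Interpolating an $H^2$ extension of $\xi$ gives
$\|\nabla(\xi-\xi_h)\|_{L^2(4\mathcal B)}\lesssim hH$. On cells that meet $\mathcal B$ we
have $\xi_h=\zeta_h$, and $\nabla\xi$ has no jumps. The trace inequality therefore
yields
\[
\sum_{\sigma\cap\mathcal B\ne\emptyset}h^{-1}\|\rho\,\jump{\nabla\zeta_h}\|_{L^2(\sigma)}^2
\lesssim s^2H^2=\|\nabla\zeta_h\|_{L^2(4\mathcal B)}^2 .
\]
Sum over a Whitney cover of $\{\rho\ge20h\}$ by such balls, chosen so that the balls
$4\mathcal B$ have bounded overlap. On the remaining faces $\rho\lesssim h$, and the
discrete trace inequality gives the bound.
\end{proof}

\end{document}
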